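# Which Averages of a Convex Function Can Be Estimated at the Local Benchmark?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cai and Low (2015) showed that the value of a convex function at a point can be estimated, at every convex function, with risk within a constant factor of that of the hardest two-point subproblem. We determine what happens when the value is replaced by an integral $\int f\,d\mu$. For every finite positive measure $\mu$ supported away from the boundary, the smallest possible factor equals, up to absolute constants, the best constant in an explicit trace inequality. For a positively weighted sum of $m$ values the factor has exact order $m^{1/5}$, whatever the points and the weights. For Cantor measures it is infinite, and the benchmark is missed by a power of the sample size even among Lipschitz convex functions. It is bounded for all unimodal measures and for some singular continuous ones. An estimator attaining the optimal order is constructed.

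**Key words and phrases:** Adaptive estimation, convex function, linear functional, local modulus of continuity, trace inequality, white noise model, Wolff potential.

## 1. Introduction

Shape constraints permit a form of adaptation that smoothness conditions do not. Cai and Low (2015) made this precise for the value of a convex function at a point. They attached to each convex $f$ the minimax risk of the hardest two-point problem containing $f$, and found a single estimator whose risk is within an absolute constant of this benchmark at every $f$. Related guarantees are known for confidence intervals (Cai, Low, and Xia (2013)), for support functions of planar convex sets (Cai, Guntuboyina, and Wei (2018)), and for the minimizer and minimum of a convex function (Cai, Chen, and Zhu (2024)). Chatterjee et al. (2016) carried the benchmark over to stochastic optimization.

In these results the benchmark describes the unknown function near one point. It was proposed as an analogue of the information bound, and in a regular parametric model a linear combination of efficient estimators is again efficient. It is therefore natural to ask whether the benchmark can be attained for a sum of several values of $f$, or for a general average. As far as we know, this question has not been considered. We answer it for all positive weights.

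Let $\Omega=[-1/2,1/2]$ and suppose that we observe
$$dY(t)=f(t)\,dt+n^{-1/2}\,dW(t),\qquad t\in\Omega, \tag{1.1}$$
where $W$ is Brownian motion. The drift belongs to the class $F_c$ of square integrable convex functions on $(-1/2,1/2)$. The target is
$$Lf=\int f\,d\mu ,$$
where $\mu$ is a known, nonzero, finite positive measure with compact support in $(-1/2,1/2)$. The risk of an estimator is $R(\hat T,f)=E_f(\hat T-Lf)^2$.

We have three goals: to evaluate the benchmark for general $\mu$, to find how closely it can be approached at all $f$ simultaneously, and to construct an estimator that comes that close.

### 1.1. Minimax and adaptive theory for linear functionals

In minimax theory the choice of linear functional does not affect the validity of two-point bounds. Over a convex parameter space they always give the minimax risk up to a constant. See Ibragimov and Hasminskii (1984), Donoho and Liu (1991), and Donoho (1994). Adaptation between convex spaces can cost a logarithmic factor (Lepski (1990)), and Cai and Low (2005) describe this cost by a between-class modulus.

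Without convexity of the parameter space, two-point bounds can be far too small. Cai and Low (2004) show this for the sum of the coordinates of a sparse vector. Compton and Valiant (2025) study instance-wise two-point rates in location models and find families where they are attainable and families where they are not. These are the closest precedents for our negative results. Here the parameter space is the convex cone $F_c$, on which the local theory is known to work, and only the functional changes.

### 1.2. The price of the local benchmark

The benchmark and the local modulus of Cai and Low (2015), written for $L$, are
$$R_n(f)=\sup_{g\in F_c}\inf_{\hat T}\max\{R(\hat T,f),R(\hat T,g)\}, \tag{1.2}$$
$$\omega(\epsilon,f)=\sup\{|Lg-Lf|:g\in F_c,\ \|g-f\|\le\epsilon\}, \tag{1.3}$$
where $\|\cdot\|$ is the $L_2$ norm. Define the *price*
$$P(\mu)=\inf_{\hat T}\sup_{f\in F_c}\frac{R(\hat T,f)}{R_n(f)}. \tag{1.4}$$
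It does not depend on $n$, because $F_c$ is a cone. The adaptation theorem of Cai and Low says that the price of a point mass at zero is finite.

Our main theorem determines $P(\mu)$ up to absolute constants for every $\mu$. One consequence is that, for distinct points $x_i$ and positive weights $a_i$, the price of $Lf=\sum_{i=1}^m a_if(x_i)$ satisfies
$$c\,m^{1/5}\le P(\mu)\le C\,m^{1/5}, \tag{1.5}$$
with $c$ and $C$ absolute.

The following heuristic explains the exponent. Think of $m$ unit intervals with unit noise and a target point at the center of each. In a random fraction $h$ of them, put a kink of unit size at distance of order $h$ from the target. Someone who knew which intervals contain kinks would use bandwidth $h$ there and bandwidth one elsewhere, for a total variance of order $m$. The benchmark has this order. Moving the kinks by an amount of order $h$ changes the sum by $mh^2$, and the move cannot be detected when $mh^5\le1$. A squared error of order $m^{6/5}$ is therefore unavoidable.

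### 1.3. Estimation procedure

The estimator integrates local averages of the data against $\mu$. A first step finds intervals on which $f$ cannot be distinguished from a line. Their lengths would be the right bandwidths for single values, but the biases of local averages of a convex function all have the same sign and accumulate in an integral. A second step therefore subdivides these intervals according to the geometry of $\mu$, once for each of a sequence of variance budgets. A third step estimates the total bias and selects the budget.

### 1.4. Organization of the paper

Section 2 characterizes the benchmark and its price and gives examples. Section 3 presents the lower bound, and Section 4 the estimator. Section 5 discusses the scope of the results. Proofs are in Section 6.

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$. Intervals are closed unless stated otherwise. For an interval $I$, its interior is $I^\circ$, its length is $|I|$, and $cI$ is the concentric interval of length $c|I|$. We put $B(x,r)=[x-r,x+r]$. Second derivatives are understood as measures.

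## 2. The Benchmark and Its Price

### 2.1. Characterization of the benchmark

For an interval $I\subset\Omega$ let
$$U_I(y)=\int_0^\infty\Big(\frac{\mu(I\cap B(y,r))}{r}\Big)^2dr=\iint_{I\times I}\frac{d\mu(s)\,d\mu(t)}{\max(|s-y|,|t-y|)}. \tag{2.1}$$
This is a Wolff potential of the restriction of $\mu$ to $I$; see Hedberg and Wolff (1983).

A *partition* is a division of an interval, by default $\Omega$, into finitely many intervals with disjoint interiors. These are its *cells*, and their endpoints are its *knots*. Define the *energy* of $I=[a,b]$ and of a partition $\mathcal A$ by
$$\mathcal E(I)=U_I(a)+U_I(b),\qquad \mathcal E(\mathcal A)=\sum_{I\in\mathcal A}\mathcal E(I). \tag{2.2}$$
If $\mathcal E(\mathcal A)<\infty$, no knot is an atom of $\mu$. We also use the simpler quantities $e(J)=\mu(J)^2/|J|$ and $V(\mathcal A)=\sum_{J\in\mathcal A}e(J)$. By (2.1),
$$e(J)\le U_I(y)\qquad\text{whenever } y\in J\subset I. \tag{2.3}$$

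**Theorem 1.** *For every $f\in F_c$,*
$$R_n(f)\asymp\frac1n\inf\mathcal E(\mathcal A), \tag{2.4}$$
*where the infimum is over partitions $\mathcal A$ for which some $g\in F_c$ is affine on every cell and satisfies $\|g-f\|\le n^{-1/2}$.*

For a unit mass at zero, $\mathcal E(\mathcal A)=1/a+1/b$, where $[-a,b]$ is the cell containing zero. The benchmark is then of order $1/(nh)$, where $h$ is the largest radius on which $f$ can be made affine by a change of norm $n^{-1/2}$. Thus (2.4) extends the description by the $K$ function in Cai and Low (2015).

### 2.2. Characterization of the price

Let $\mathcal A$ be a partition of finite energy, and let $u$ be a continuous piecewise linear function vanishing at the knots of $\mathcal A$. Call $(\mathcal A,u)$ *admissible* if
$$\|u\|\le1\qquad\text{and}\qquad |I|^{3/2}\,|u''|(I^\circ)\le1\quad\text{for all }I\in\mathcal A. \tag{2.5}$$
Set
$$\mathcal E(\mathcal A,u)=\mathcal E(\mathcal A)+\sum_{I\in\mathcal A}|I|^{3/2}\int_{I^\circ}U_I\,d|u''|, \tag{2.6}$$
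$$\Gamma(\mu)=1+\sup_{(\mathcal A,u)\text{ admissible}}\frac{(Lu)^2}{\mathcal E(\mathcal A,u)}. \tag{2.7}$$
So $\Gamma(\mu)-1$ is the best constant $G$ in the trace inequality $(\int u\,d\mu)^2\le G\,\mathcal E(\mathcal A,u)$.

**Theorem 2.** *For every $\mu$, $P(\mu)\asymp\Gamma(\mu)$. In particular, the benchmark is attainable within a constant factor at all convex functions if and only if $\Gamma(\mu)<\infty$.*

A lower bound on the price now requires only one admissible pair. For upper bounds there is an elementary tool. On an interval $J$, the function $u$ differs from its chord by at most $|J|\,|u''|(J^\circ)$. Hence $\sup_J|u|\lesssim|J|^{-1/2}\|u1_J\|+|J|\,|u''|(J^\circ)$. If $\mathcal Q$ is a countable family of intervals with disjoint interiors that carries all the mass of $\mu$, the Cauchy–Schwarz inequality gives
$$|Lu|\lesssim V(\mathcal Q)^{1/2}\|u\|+\sum_{J\in\mathcal Q}\mu(J)\,|J|\,|u''|(J^\circ). \tag{2.8}$$

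### 2.3. Consequences and examples

**Theorem 3.** *If $\mu$ has at least $m$ atoms, then $P(\mu)\gtrsim m^{1/5}$. If $\mu$ consists of exactly $m$ atoms, then $P(\mu)\asymp m^{1/5}$.*

Infinitely many atoms thus make the price infinite, however fast their masses decay. The next result shows that for a fixed functional and a bounded slope, the benchmark can be missed by a power of $n$.

**Theorem 4.** *Let $0<\alpha<1$ and suppose that, for some $A$, we have $A^{-1}r^\alpha\le\mu(B(x,r))\le Ar^\alpha$ for all $x$ in the support of $\mu$ and $0<r\le1$. Put*
$$\gamma=\frac{\alpha(1-\alpha)}{(3+2\alpha)\max(3+\alpha,\,5-3\alpha)}.$$
*There is $c>0$, depending on $\mu$, such that for all large $n$ and every estimator $\hat T$, some $1$-Lipschitz $f\in F_c$ satisfies*
$$R(\hat T,f)\ge c\,n^{\gamma}R_n(f).$$
*When $\alpha=1/2$, the factor $n^\gamma$ is replaced by $n^\gamma/\log n$.*

This covers the middle-thirds Cantor measure. In the following examples the benchmark is attainable.

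**Example 1.** Let $\mu$ be unimodal. That is, it consists of a possible atom at $x_0$ and a density $w$ that is nondecreasing to the left of $x_0$ and nonincreasing to the right. Let $(\mathcal A,u)$ be admissible.

At most one cell $I$ has $x_0$ in its interior. There $|u|\le|I|^{-1/2}$, so $|\int_Iu\,d\mu|\le e(I)^{1/2}\le\mathcal E(\mathcal A)^{1/2}$. Every other cell $I=[a,b]$ has no atom, and $w$ is monotone on it. If, say, $w$ is nonincreasing, then $\mu([a,a+r])/r\ge w(a+r)$, so $\int_Iw^2\le\mathcal E(I)$. Therefore $|Lu|\le2\mathcal E(\mathcal A)^{1/2}$ and $\Gamma(\mu)\le5$.

The price is thus bounded by one absolute constant for all unimodal measures. This includes point evaluation and the fractional integrals $\int_{-1/4}^{1/4}|t|^{-\beta}f(t)\,dt$, $0\le\beta<1$.

**Example 2.** Define a probability measure on $[0,1/4]$ by letting each dyadic interval of length $2^{-k}$ pass the fractions $(1\pm k^{-1/2})/2$ of its mass to its two halves. It has no atoms. Since $\sum1/k=\infty$, it is singular by the theorem of Kakutani (1948).

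Let $(\mathcal A,u)$ be admissible. For each cell $I$, take the maximal dyadic intervals $K\subset I\cap[0,1/4]$. Each is within distance $|K|$ of an endpoint of $I$, so $\sum_Ke(K)\le2\mathcal E(I)$ by (2.1). Cut each $K$ into pieces $J$ of length $|K|^2\le|I|^{3/2}$. If $|K|=2^{-k}$, then
$$\sum_{J\subset K}e(J)=e(K)\prod_{i=k}^{2k-1}(1+1/i)=2e(K).$$
Now (2.8) and (2.5) give $|Lu|\lesssim\mathcal E(\mathcal A)^{1/2}+\mu(\Omega)$, and $\mu(\Omega)^2\le V(\mathcal A)\le\mathcal E(\mathcal A)$. Hence $P(\mu)<\infty$. Singularity alone is not an obstruction.

## 3. Hidden Kinks and the Lower Bound

At noise level one, a change of slope of size $|I|^{-3/2}$ inside $I$ is at the limit of detection. Given an admissible pair, we place at most one such kink in each cell. Its location is drawn from the positive part of $|I|^{3/2}u''$ under one prior and from the negative part under another. The quantity (2.6) then controls the average benchmark under both.

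Comparing product mixtures by chi-square distance is standard; see Ingster and Suslina (2003). The additional fact needed here is that two mixtures over a single kink are hardly easier to distinguish than their mean functions. For $y\in I^\circ$, let $\varphi_{I,y}$ be the continuous function that vanishes outside $I^\circ$ and has second derivative $|I|^{-3/2}\delta_y$ on $I^\circ$.

**Lemma 1.** *For every finitely supported signed measure $\rho$ on $I^\circ$,*
$$\iint\big(e^{\langle\varphi_{I,y},\varphi_{I,z}\rangle}-1\big)\,d\rho(y)\,d\rho(z)\le2\,\Big\|\int\varphi_{I,y}\,d\rho(y)\Big\|^2 .$$

**Proposition 1.** *Let $(\mathcal A,u)$ be admissible, and let $M$ be the sum of $|I|^{-3/2}$ over the cells on which $u$ is not identically zero. For every $n$ and every $\hat T$ there is a piecewise linear $f\in F_c$, with Lipschitz constant at most $M/\sqrt n$, such that*
$$1+\frac{R(\hat T,f)}{R_n(f)}\gtrsim\frac{(Lu)^2}{\mathcal E(\mathcal A,u)}.$$

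## 4. Construction and Analysis of the Estimator

Assume that $\Gamma=\Gamma(\mu)$ is finite. Any upper bound may be used in its place, in both the procedure and the risk bound. By rescaling we may take $n=3$. Adding auxiliary noise, as in Cai, Chen, and Zhu (2024), we obtain independent observations $Y_1,Y_2,Y_3$ of (1.1) with $n=1$. Averaging the final estimator over the auxiliary noise does not increase its risk.

### 4.1. Local averages and a tree of intervals

Let $\mathcal E(J)<\infty$. For $s\in J^\circ$, let $r(s)$ be the distance from $s$ to the nearer endpoint of $J$. Put
$$k_J(x)=\int_J\frac{1\{|x-s|\le r(s)\}}{2r(s)}\,d\mu(s).$$
Define $\tilde k_J$ in the same way with $r(s)/2$ in place of $r(s)$, and let $d_J=2(k_J-\tilde k_J)$. The idea of bounding the bias by a difference of two local averages comes from Lemma 2 of Cai and Low (2015).

**Lemma 2.** *We have $\|k_J\|^2\le\mathcal E(J)$ and $\|d_J\|^2\le4\mathcal E(J)$. For every convex $v\in L_2(J)$,*
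$$0\le\langle k_J,v\rangle-\int_Jv\,d\mu\le\langle d_J,v\rangle\le\mu(J)\,|J|\,v''(J^\circ). \tag{4.1}$$

For a partition $\mathcal Q$, write $k_{\mathcal Q}=\sum_{J\in\mathcal Q}k_J$ and $d_{\mathcal Q}=\sum_{J\in\mathcal Q}d_J$.

Knots must avoid concentrations of $\mu$. We use a simple version of the lattices with small boundaries found, for example, in David and Mattila (2000). By the maximal inequality (6.2) below, the middle third of any interval $I$ contains a point $y$ such that
$$\mu(I\cap B(y,r))\le20\,r\,\mu(I)/|I|\qquad\text{for all }r>0. \tag{4.2}$$
Split $\Omega$ at such a point, split each child in the same way, and continue. This gives a fixed binary tree $\mathcal D$ whose cut points are not atoms. A *tree partition* of $I\in\mathcal D$ is one obtained by finitely many of these splits. The parent of $J$ is denoted by $J^+$.

**Lemma 3.** *If $\mathcal Q$ is a tree partition of $I$, then $\mathcal E(\mathcal Q)\lesssim\mathcal E(I)+V(\mathcal Q)$. If $\mathcal Q\ne\{I\}$, then also $\sum_{J\in\mathcal Q}e(J^+)\lesssim V(\mathcal Q)$.*

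Since $\mathcal E(\Omega)<\infty$, all intervals in $\mathcal D$ have finite energy.

### 4.2. The procedure

*Step 1: a pilot partition.* For $I\in\mathcal D$ with $3I\subset\Omega$, put
$$\psi_I=(6|I|)^{-1/2}(1_{3I}-3\cdot1_I),\qquad X_I=\int\psi_I\,dY_1 .$$
Starting from $\Omega$, split $I$ whenever $\mu(I)>0$ and either $3I\not\subset\Omega$ or $X_I>20$. Call the resulting partition $\hat{\mathcal A}$. We show below that it is finite almost surely.

*Step 2: subdivision.* For $I\in\mathcal D$ and $\lambda,\theta>0$, let $\mathcal Q(I,\lambda,\theta)$ be the tree partition of $I$ obtained by splitting $J$ as long as
$$\frac{\mu(J)\,|J|}{|I|^{3/2}}>\theta+\frac\Gamma\lambda\inf_{y\in J}U_I(y). \tag{4.3}$$
The left side bounds the bias caused by a hidden kink in $J$. The last term allows more bias where such a kink would raise the energy in (2.4).

If $\mu(I)>0$, let $\theta(I,\lambda)$ be the smallest $\theta$ of the form $2^i\mathcal E(I)/\lambda$, $i=0,1,\dots$, for which
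$$V(\mathcal Q(I,\lambda,\theta))\le\lambda\theta .$$
It exists because nothing is split when $\theta$ is large. Let $\mathcal Q(I,\lambda)$ be the corresponding partition. If $\mu(I)=0$, put $\theta(I,\lambda)=0$ and $\mathcal Q(I,\lambda)=\{I\}$. For each integer $j$ with $4^j\ge\Gamma\mathcal E(\hat{\mathcal A})$, set
$$\mathcal Q_j=\bigcup_{I\in\hat{\mathcal A}}\mathcal Q(I,2^j).$$

*Step 3: selection.* For these $j$ let $T_j=\int d_{\mathcal Q_j}\,dY_2$, and define
$$\hat\jmath=\arg\min_j\{(T_j)_++2^j\},\qquad\hat T_*=\int k_{\mathcal Q_{\hat\jmath}}\,dY_3 . \tag{4.4}$$
Ties go to the smallest index.

The next lemma connects the procedure with $\Gamma$. If Step 2 were too expensive, its cells would furnish a function violating the trace inequality. The argument is in the spirit of the duality between lower bounds and bias–variance optimization in Donoho and Liu (1991) and Polyanskiy and Wu (2019).

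**Lemma 4.** *If $\mathcal A$ is a tree partition of $\Omega$ and $\lambda^2\ge\Gamma\mathcal E(\mathcal A)$, then $\sum_{I\in\mathcal A}\theta(I,\lambda)\lesssim\lambda$.*

By Lemma 3, $\mathcal E(\mathcal Q(I,\lambda))\lesssim\lambda\theta(I,\lambda)$. Consequently
$$\mathcal E(\mathcal Q_j)\lesssim4^j. \tag{4.5}$$

**Proposition 2.** *If $g\in F_c$ is affine on each cell of a partition $\mathcal B$, then*
$$E_g(\hat T_*-Lg)^4\lesssim\Gamma^2\mathcal E(\mathcal B)^2 .$$

Theorem 1 and a change of measure turn this into $R(\hat T_*,f)\lesssim\Gamma R_n(f)$ for all $f\in F_c$.

## 5. Discussion

The two-point benchmark grants the statistician knowledge of where $f$ bends. For one point evaluation this knowledge is worth only a constant factor, because curvature too weak to be detected causes a bias no larger than the standard error. In a sum, those biases add while the standard errors add in squares. Theorem 2 measures the resulting gap. It shows that attainability depends on the functional as well as on the shape constraint.

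The results are uniform over $f$ at each sample size, and the unfavorable function in Theorem 4 depends on $n$. We do not claim that the exponent $\gamma$ is optimal over Lipschitz functions.

Positivity of $\mu$ is used in Theorem 1 and in (4.1), so contrasts and derivatives are not covered. It would also be of interest to find an attainable function-specific benchmark when $\Gamma(\mu)=\infty$.

## 6. Proofs

### 6.1. Preparatory technical results

Scaling gives $R_n(f)=n^{-1}R_1(\sqrt nf)$ and $\omega(n^{-1/2},f)=n^{-1/2}\omega(1,\sqrt nf)$. Convexity of $F_c$ gives $\omega(c\epsilon,f)\le\max(1,c)\,\omega(\epsilon,f)$.

We use three standard inequalities. First, for probability measures $Q_\pm$, numbers $m_\pm$ and any statistic $T$,
$$E_{Q_+}(T-m_+)^2+E_{Q_-}(T-m_-)^2\ge\frac{(m_+-m_-)^2}{4\{1+\chi^2(Q_+,Q_-)\}}. \tag{6.1}$$
This follows from $\int\min(dQ_+,dQ_-)\ge1/\{2(1+\chi^2)\}$; see Tsybakov (2009, Section 2.4). Second, a finite positive measure $\nu$ on the line satisfies
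$$\big|\{y:\nu(B(y,r))>2tr\text{ for some }r>0\}\big|\le3\nu(\mathbb R)/t. \tag{6.2}$$
Third, the uncentered Hardy–Littlewood maximal function satisfies $\|\mathcal Mv\|\lesssim\|v\|$.

**Lemma 5.** $R_n(f)\asymp\omega^2(n^{-1/2},f)$.

*Proof.* For point evaluation this is in Theorem 1 of Cai and Low (2015). In general, take $n=1$ and write $D=\|g-f\|$. The lower bound is (6.1) with $1+\chi^2=e^{D^2}$. For the upper bound, choose between $Lf$ and $Lg$ by the likelihood ratio test. Both risks are at most $\max(1,D^2)e^{-D^2/8}\omega^2(1,f)$. ∎

**Lemma 6.** *Fix an interval $I$, a point $x$ and $r>0$, and put $H=\int_r^\infty\{\mu(I\cap B(x,s))/s\}^2ds$.*

*(i) Every interval of length $r$ inside $B(x,10r)$ contains a point $y$ with $U_I(y)\lesssim H$.*

*(ii) If $|x'-x|\le6r$, there is a continuous piecewise linear $\tau$ with $1_{B(x',r)}\le\tau\le1_{B(x',4r)}$ and $|\tau''|(\mathbb R)\le4/r$, such that $U_I\lesssim H$ at each kink of $\tau$.*

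*Proof.* Let $\nu$ be the restriction of $\mu$ to $I\cap B(x,11r)$, with total mass $N$. Then $N^2/(11r)\le H$. By (6.2), the given interval contains $y$ with $\nu(B(y,s))\lesssim sN/r$ for all $s$. Radii $s\le r$ therefore contribute $O(N^2/r)$ to $U_I(y)$. For $s>r$ use $B(y,s)\subset B(x,11s)$. This proves (i).

For (ii), take the trapezoid whose four kinks are chosen by (i) from $x'\pm[r,2r]$ and $x'\pm[3r,4r]$. ∎

### 6.2. Proofs of the lemmas and propositions

#### 6.2.1. Proof of Lemma 1

The inner products are invariant under rescaling of $I$, so take $I=[0,1]$. Then $\varphi_{I,y}=-G_y$, where $G_y(s)=\min(s,y)\{1-\max(s,y)\}$. Put $K(y,z)=\langle G_y,G_z\rangle$ and $v=\int G_y\,d\rho(y)$. Thus $v''=-\rho$ and $\|v\|^2=\iint K\,d\rho\,d\rho$.

The integral $\iint K^2\,d\rho\,d\rho$ is the squared $L_2([0,1]^2)$ norm of
$$F(s,t)=\int G_s(y)G_t(y)\,d\rho(y).$$
Both $v$ and $G_sG_t$ vanish at $0$ and $1$. For $s\ne t$, two integrations by parts give
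$$F(s,t)=\{v(s)+v(t)\}G_s(t)-2\int_0^1v(y)G_s'(y)G_t'(y)\,dy .$$
Direct calculation shows that
$$\int_0^1 G_s(t)^2dt=\frac{s^2(1-s)^2}{3}\le\frac1{48},\qquad\int_0^1 G_s'(y)^2ds=\frac{y^3+(1-y)^3}{3}\le\frac13 .$$
By Minkowski's inequality, $\|F\|\le(2/\sqrt{48}+2/3)\|v\|\le\|v\|$.

Since $\rho$ was arbitrary, $K-K^2$ is a positive semidefinite kernel. By the Schur product theorem, so is $K^k-K^{k+1}$ for every $k\ge1$. Hence $\iint K^k\,d\rho\,d\rho\le\|v\|^2$ for all $k\ge 1$. Summing the exponential series proves the lemma. ∎

#### 6.2.2. Proof of Lemma 2, and properties of the energy

Write $J=[a,b]$. The part of $k_J$ coming from the left half of $J$ has squared norm at most
$$\iint_{J\times J}\frac{2\min(s-a,t-a)}{4(s-a)(t-a)}\,d\mu(s)\,d\mu(t)=\tfrac12U_J(a).$$
The right half is symmetric, so $\|k_J\|^2\le\mathcal E(J)$. Since $0\le\tilde k_J\le2k_J$, we have $|d_J|\le2k_J$.

Let $A_rv(s)$ be the average of $v$ over $B(s,r)$. Averaging the inequality $2v(s+t/2)\le v(s)+v(s+t)$ over $|t|\le r$, and using Jensen's inequality, gives
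$$0\le A_rv(s)-v(s)\le2\{A_rv(s)-A_{r/2}v(s)\}\le2\{A_rv(s)-v(s)\}.$$
Moreover, $A_rv(s)-v(s)=\int(4r)^{-1}(r-|y-s|)_+^2\,v''(dy)$. Take $r=r(s)$ and integrate against $\mu$ to obtain (4.1). ∎

**Lemma 7.** *Let $\mathcal A$ and $\mathcal B$ be partitions of $\Omega$.*

*(i) If $\mathcal E(\mathcal A)<\infty$ and $v\in L_2$ is convex on the interior of each cell, then $|Lv|\le3\mathcal E(\mathcal A)^{1/2}\|v\|$.*

*(ii) Suppose that $\sum_{I\in\mathcal A}\int_Iv_I\,d\mu\le A(\sum_I\|v_I\|^2)^{1/2}$ for all nonnegative convex Lipschitz functions $v_I$ on the cells. Then $\mathcal E(\mathcal A)\le64A^2$.*

*(iii) If $\mathcal B$ refines $\mathcal A$, then $\mathcal E(\mathcal A)\lesssim\mathcal E(\mathcal B)$.*

*(iv) If one knot $y_I\in I^\circ$ of $\mathcal B$ is chosen in each of some cells $I\in\mathcal A$, then $\sum_IU_I(y_I)\lesssim\mathcal E(\mathcal A)+\mathcal E(\mathcal B)$.*

*(v) If $f,g\in F_c$, $\|f-g\|\le1$, and $g$ is affine on each cell of $\mathcal A$, then $R_1(f)\lesssim\mathcal E(\mathcal A)$.*

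*Proof.* Part (i) follows from Lemma 2.

For (ii), translate a cell to $I=[0,\ell]$ and put, for $\eta>0$,
$$v(x)=\int_I\frac{\{2(s+\eta)-x\}_+}{(s+\eta)^2}\,d\mu(s),\qquad S_\eta=\iint_{I\times I}\frac{d\mu(s)\,d\mu(t)}{\max(s,t)+\eta}.$$
Then $\int_Iv\,d\mu\ge S_\eta/2$ and $\|v\|^2\le8S_\eta$, while $S_\eta\uparrow U_I(0)$ as $\eta\downarrow0$. Using the better endpoint, the supremum of $(\int_Iv_I\,d\mu)^2/\|v_I\|^2$ is at least $\mathcal E(I)/64$. Optimizing over the scalings of the $v_I$ shows that these suprema sum to at most $A^2$. This proves (ii), and (iii) follows from (i) and (ii).

For (iv), let $\mathcal C$ be the common refinement of $\mathcal A$ and $\mathcal B$. The left endpoint of a cell of $\mathcal C$ is the left endpoint of a cell of $\mathcal A$ or $\mathcal B$ containing it, and likewise on the right. So $\mathcal E(\mathcal C)\le\mathcal E(\mathcal A)+\mathcal E(\mathcal B)$. Let $\mathcal A'$ be obtained by cutting each chosen $I$ at $y_I$ into $I'$ and $I''$. Since $U_I(y_I)\le2U_{I'}(y_I)+2U_{I''}(y_I)$, the sum in (iv) is at most $2\mathcal E(\mathcal A')\lesssim\mathcal E(\mathcal C)$.

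For (v), assume $\mathcal E(\mathcal A)<\infty$ and let $h\in F_c$ with $\|h-f\|\le1$. Part (i) applies to $h-g$ and to $f-g$, giving $|Lh-Lf|\le9\mathcal E(\mathcal A)^{1/2}$. Now use Lemma 5. ∎

#### 6.2.3. Proof of Lemma 3

Let $w=\sum_{J\in\mathcal Q}(\mu(J)/|J|)1_J$, so that $\|w\|^2=V(\mathcal Q)$. If $K\subset I$ is an ancestor of $J\in\mathcal Q$, then $\mu(K)/|K|$ is the average of $w$ over $K$. It is therefore at most $\mathcal Mw$ on $J$. Since $|J^+|\le3|J|$, this gives $e(J^+)\le3\int_J(\mathcal Mw)^2$, which proves the second claim.

An endpoint $y$ of $J$ that is not an endpoint of $I$ is the cut point of such an ancestor $K$. By symmetry of the double integral and (4.2),
$$U_J(y)\le2\int_J\frac{\mu(J\cap B(y,|s-y|))}{|s-y|}\,d\mu(s)\le40\,\mu(J)\frac{\mu(K)}{|K|}\le40\int_Jw\,\mathcal Mw .$$
These terms sum to $O(V(\mathcal Q))$. The endpoints of $I$ contribute at most $\mathcal E(I)$. ∎

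#### 6.2.4. Proof of Lemma 4

Write $\theta_I=\theta(I,\lambda)$. Cells with $\theta_I\le12\mathcal E(I)/\lambda$ contribute at most $12\lambda$. Fix any other cell, and let $\mathcal Q=\mathcal Q(I,\lambda,\theta_I/2)$ and $V=V(\mathcal Q)$. By minimality of $\theta_I$,
$$V>\lambda\theta_I/2>6\mathcal E(I).$$
In particular, $\mathcal Q\ne\{I\}$.

Call $J\in\mathcal Q$ *inner* if its distance from both endpoints of $I$ exceeds $2|J|$. By (2.1), the other cells satisfy $\sum e(J)\le3\mathcal E(I)$. So the inner cells carry at least $V/2$.

For each inner $J$, apply Lemma 6(ii) with $x'$ its midpoint, $r=|J|/2$, and a point $x\in J^+$ at which $U_I(x)\le2\inf_{J^+}U_I$. We obtain $\tau_J$ with $1_J\le\tau_J\le1_{4J}$, supported in $I^\circ$. Because $J^+$ was split, (4.3) shows that each kink $y$ of $\tau_J$ satisfies
$$\theta_I+\frac\Gamma\lambda U_I(y)\lesssim\frac{\mu(J^+)|J^+|}{|I|^{3/2}}. \tag{6.3}$$

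Put $v=\sum_{J\text{ inner}}(\mu(J)/|J|)\tau_J$. Then $Lv\ge V/2$. With $w$ as in the preceding proof, every $\phi\ge0$ satisfies
$$\int v\phi\le\sum_J\frac{\mu(J)}{|J|}\int_{4J}\phi\le4\int w\,\mathcal M\phi .$$
Hence $\|v\|^2\lesssim V$. (This is the usual argument for dilated intervals; see Bojarski (1988).) By (6.3) and Lemma 3,
$$|I|^{3/2}\int\Big(\theta_I+\frac\Gamma\lambda U_I\Big)d|v''|\lesssim\sum_J\frac{\mu(J)\mu(J^+)|J^+|}{|J|^2}\lesssim V .$$
Thus $u_I=\theta_Iv/V$ satisfies
$$Lu_I\ge\frac{\theta_I}2,\quad\|u_I\|^2\lesssim\frac{\theta_I}\lambda,\quad|I|^{3/2}|u_I''|(I^\circ)\lesssim1,\quad|I|^{3/2}\int U_I\,d|u_I''|\lesssim\frac{\lambda\theta_I}\Gamma .$$

Let $S$ be the sum of $\theta_I$ over these cells. We may suppose that $S\ge\lambda$. For a small absolute $c$, the function $u=c(\lambda/S)^{1/2}\sum u_I$ makes $(\mathcal A,u)$ admissible. It satisfies
$$(Lu)^2\gtrsim\lambda S,\qquad\Gamma\mathcal E(\mathcal A,u)\lesssim\lambda^2+\lambda^{3/2}S^{1/2}\lesssim\lambda^{3/2}S^{1/2}.$$
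The definition of $\Gamma$ now gives $\lambda S\lesssim\lambda^{3/2}S^{1/2}$, that is, $S\lesssim\lambda$. ∎

#### 6.2.5. Proof of Proposition 1

Take $n=1$ and assume $\mathcal E(\mathcal A,u)<\infty$. Sums below are over the cells where $u\not\equiv0$. Let $\rho_I$ be the restriction of $|I|^{3/2}u''$ to $I^\circ$. It has total variation at most one, and $u1_I=\int\varphi_{I,y}\,d\rho_I(y)$.

Define priors $\pi_\pm$ by
$$f(x)=\sum_I\big\{|I|^{-3/2}\operatorname{dist}(x,I)+\varphi_I(x)\big\},$$
where the $\varphi_I$ are independent. Under $\pi_\pm$, $\varphi_I=\varphi_{I,y}$ with probability $\rho_I^\pm(\{y\})/2$, and $\varphi_I=0$ with the remaining probability, which is at least $1/2$. Each summand is convex, with Lipschitz constant at most $|I|^{-3/2}$.

The prior means $m_\pm$ of $Lf$ differ by $Lu/2$. Since $|\varphi_I|\le|I|^{-1/2}$, both prior variances are at most $V(\mathcal A)\le\mathcal E(\mathcal A)$. Cutting $I$ at $y$ increases the energy by at most $2U_I(y)$. So Lemma 7(v) gives
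$$\int R_1(f)\,d\pi_\pm(f)\lesssim\mathcal E(\mathcal A,u).$$

Let $Q_\pm$ be the laws of the data after subtracting the nonrandom part of the drift. Under each, the increments on different cells are independent. Let $q_I^\pm\ge1/2$ be their densities with respect to pure noise, and $\Lambda_y$ the likelihood ratio of the drift $\varphi_{I,y}$. Then
$$q_I^+-q_I^-=\tfrac12\int(\Lambda_y-1)\,d\rho_I(y),\qquad E_0\Lambda_y\Lambda_z=e^{\langle\varphi_{I,y},\varphi_{I,z}\rangle}.$$
By Lemma 1, the chi-square distance on $I$ is at most $2E_0(q_I^+-q_I^-)^2\le\|u1_I\|^2$. Hence $1+\chi^2(Q_+,Q_-)\le\exp(\|u\|^2)\le \exp(1)$.

Let $p$ be the largest value of $R(\hat T,f)/R_1(f)$ on the finite supports of the priors. The bounds above give $E_{Q_\pm}(\hat T-m_\pm)^2\lesssim(1+p)\mathcal E(\mathcal A,u)$, and (6.1) completes the proof. ∎

#### 6.2.6. Proof of Proposition 2

Assume $\sigma^2=\mathcal E(\mathcal B)<\infty$. For a random variable $Z$, write $\|Z\|_{(p)}=(E_g|Z|^p)^{1/p}$. For $I\in\mathcal D$, put $b_I=|I|^{3/2}g''(I^\circ)$. Also put $b_I^*=|I|^{3/2}g''((3I)^\circ)$ if $3I\subset\Omega$, and $b_I^*=\infty$ otherwise.

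When $3I\subset\Omega$, the variable $X_I$ has variance one and
$$EX_I=(6|I|)^{-1/2}\int\!\!\int_I(|I|-|x-y|)_+\,dx\,g''(dy)\in[\,b_I/5,\ b_I^*\,]. \tag{6.4}$$

*An oracle partition.* The set $\mathcal T=\{I\in\mathcal D:\mu(I)>0,\ b_I^*>1\}$ is finite, contains $\Omega$, and contains the ancestors of its members. Let $\mathcal A_g$ be obtained by splitting exactly the members of $\mathcal T$.

For $J\in\mathcal A_g$, the interval $3J^+$ contains a knot $z_J$ of $\mathcal B$, possibly an endpoint of $\Omega$. Thus $J\subset B(z_J,6|J|)$. The function
$$v(x)=\max_{J\in\mathcal A_g}\frac{\mu(J)}{|J|}\Big(2-\frac{|x-z_J|}{6|J|}\Big)_+$$
is convex on each cell of $\mathcal B$. It satisfies $Lv\ge V(\mathcal A_g)$ and $\|v\|^2\lesssim V(\mathcal A_g)$. Lemma 7(i) gives $V(\mathcal A_g)\lesssim\sigma^2$, and Lemma 7(iii) gives $\mathcal E(\Omega)\lesssim\sigma^2$. Since $V$ increases under refinement, Lemma 3 yields an absolute $C_0\ge1$ such that
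$$\mathcal E(\mathcal A)\le C_0\sigma^2\quad\text{for every tree partition }\mathcal A\text{ refined by }\mathcal A_g. \tag{6.5}$$

*The energy of the pilot partition.* Let $I_0\in\mathcal A_g$, and let $I_0\supset\dots\supset I_k$ be successive descendants with $\mu(I_k)>0$. By (6.4), $EX_{I_i}\le1$. For $i<l$,
$$|\operatorname{Cov}(X_{I_i},X_{I_l})|\le\sup|\psi_{I_i}|\int|\psi_{I_l}|\le\tfrac43(2/3)^{(l-i)/2}.$$
So $\sum_iX_{I_i}$ has variance at most $13(k+1)$. Step 1 splits $I_k$ only if all these variables exceed $20$. This has probability at most
$$\exp\{-19^2(k+1)/26\}\le4^{-8(k+1)}.$$
Step 1 therefore terminates almost surely under $g$, and by equivalence of the laws, under every $f\in F_c$.

The values of $e$ on the two children of $I$ sum to at most $3e(I)$. Hence the intervals at depth $k$ below $\mathcal A_g$ have $\sum e(I)\le3^kV(\mathcal A_g)$, and
$$V(\hat{\mathcal A})\le V(\mathcal A_g)+3\sum_{I\notin\mathcal T}e(I)\,1\{I\text{ is split in Step 1}\}.$$
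Minkowski's inequality gives $\|V(\hat{\mathcal A})\|_{(8)}\le4V(\mathcal A_g)$. By Lemma 3,
$$\|\mathcal E(\hat{\mathcal A})\|_{(8)}\lesssim\sigma^2 .$$

Let $j_0$ be the least integer with $4^{j_0}\ge C_0\Gamma\sigma^2$. Let $j_*$ be the least integer $j\ge j_0$ with $4^j\ge\Gamma\mathcal E(\hat{\mathcal A})$. By Markov's inequality,
$$\Pr(j_*=j)\lesssim4^{-8(j-j_0)},\qquad j\ge j_0. \tag{6.6}$$

*The bias.* Put $\beta_j=\langle d_{\mathcal Q_j},g\rangle\ge0$ and
$$a_I(j)=\theta(I,2^j)+\Gamma2^{-j}\max\{U_I(y):y\in I^\circ\text{ a knot of }\mathcal B\},$$
where an empty maximum is zero. Note that $a_I(j)=0$ if $\mu(I)=0$. Condition (4.3) fails on every cell of $\mathcal Q(I,2^j)$. Together with (4.1), this gives
$$\beta_j\le\sum_{I\in\hat{\mathcal A}}b_Ia_I(j).$$
By Lemmas 4 and 7(iv), if $j\ge j_0$ and $\mathcal A$ is a tree partition with $\Gamma\mathcal E(\mathcal A)\le4^j$, then
$$\sum_{I\in\mathcal A}a_I(j)\lesssim2^j. \tag{6.7}$$
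Applying this to $\hat{\mathcal A}$, we get
$$\beta_{j_*}\lesssim2^{j_*}(1+D_{j_*}),\qquad D_j=2^{-j}\sum_{I\in\hat{\mathcal A}:\,b_I>200}b_Ia_I(j).$$

The nonzero terms of $D_j$ come from the nonrandom families
$$\mathcal G_k=\{I\in\mathcal T:200(3/2)^k<b_I\le200(3/2)^{k+1}\},\qquad k\ge0.$$
Since $b_J\le(2/3)^{3/2}b_{J^+}$, no two members of $\mathcal G_k$ are nested. Splitting only their strict ancestors gives a tree partition that contains $\mathcal G_k$ and is refined by $\mathcal A_g$. By (6.5) and (6.7), $\sum_{I\in\mathcal G_k}a_I(j)\lesssim2^j$ for each $j\ge j_0$.

A member of $\mathcal G_k$ can belong to $\hat{\mathcal A}$ only if $3I\subset\Omega$ and $X_I\le20$. By (6.4), this has probability at most $\exp\{-200(3/2)^{2k}\}$. Minkowski's inequality then gives $\|D_j\|_{(8)}\lesssim1$ for each fixed $j\ge j_0$.

Put $A=\beta_{j_*}+2^{j_*}$. By the Cauchy–Schwarz inequality and (6.6),
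$$EA^4\lesssim\sum_{j\ge j_0}16^j\Pr(j_*=j)^{1/2}\lesssim16^{j_0}\lesssim\Gamma^2\sigma^4. \tag{6.8}$$

*The selection step.* Condition on $Y_1$, which determines $A$ and $j_*$. By Lemma 2 and (4.5), $T_j=\beta_j+2^jZ_j$, where the $Z_j$ are centered normal variables with bounded variances. Put
$$N=(T_{j_*})_++2^{j_*}\le A(1+|Z_{j_*}|).$$
By (4.4), $2^{\hat\jmath}\le N$ and
$$\beta_{\hat\jmath}+2^{\hat\jmath}\le N+2^{\hat\jmath}|Z_{\hat\jmath}|\le N+\sum_{2^j\le A}2^j|Z_j|+N^2\sum_{2^j>A}2^{-j}|Z_j| .$$
By the inequalities of Minkowski and Hölder, the right side has conditional fourth moment $O(A^4)$.

Given $Y_1$ and $Y_2$, the error $\hat T_*-Lg$ is normal, with mean in $[0,\beta_{\hat\jmath}]$ and variance $O(4^{\hat\jmath})$. Thus $E\{(\hat T_*-Lg)^4\mid Y_1\}\lesssim A^4$, and (6.8) finishes the proof. ∎

### 6.3. Proof of Theorem 1

Take $n=1$. The upper bound is Lemma 7(v).

For the lower bound, write $\omega=\omega(1,f)$. It is positive, and it is finite by Lemma 7(i) with $\mathcal A=\{\Omega\}$. The set $F_c$ is closed and convex in $L_2$. The functional $L$ is continuous on it, because $L_2$ convergence of convex functions implies locally uniform convergence. Hence the concave function $Lg-4\omega\|g-f\|^2$, which tends to $-\infty$ with $\|g\|$, has a maximizer $g_0\in F_c$.

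With $D=\|g_0-f\|$ we have $4\omega D^2\le Lg_0-Lf\le\omega\max(1,D)$, so $D\le1/2$. The first-order condition gives
$$Lv\le8\omega\langle g_0-f,v\rangle\le4\omega\|v\| \tag{6.9}$$
whenever $g_0+tv\in F_c$ for all small $t>0$.

Let $\mathcal A$ be any partition whose interior knots lie in the support of $g_0''$. Let $v$ be Lipschitz on $\Omega$ and convex on each cell. The negative part of $v''$ consists of point masses at the knots $z$. Replace each by the same mass, distributed proportionally to $g_0''$ on $(z-\eta,z+\eta)$. The resulting functions satisfy (6.9) and can be taken to converge uniformly to $v$ as $\eta\downarrow0$. Therefore $Lv\le4\omega\|v\|$.

Now take nonnegative convex Lipschitz functions $v_I$ on the cells. Extend each outside its cell by linear ramps of width $\eta$ down to zero. For small $\eta$, their sum is a function $v$ of the kind just considered. It satisfies $Lv\ge\sum_I\int_Iv_I\,d\mu$, and $\|v\|^2\to\sum_I\|v_I\|^2$ as $\eta\downarrow0$. Lemma 7(ii) gives $\mathcal E(\mathcal A)\lesssim\omega^2$.

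It remains to find a suitable $g$. Up to an affine function,
$$g_0(x)=\int_{y\ge0}(x-y)_+\,g_0''(dy)+\int_{y<0}(y-x)_+\,g_0''(dy).$$
Restrict $g_0''$ to a large compact subinterval, and then approximate it by a positive measure on finitely many points of its support. This gives a piecewise linear $g\in F_c$ with $\|g-g_0\|\le1/2$ and with knots in that support. Then $\|g-f\|\le1$, and Lemma 5 completes the proof. ∎

### 6.4. Proof of Theorem 2

Proposition 1 gives $\Gamma(\mu)\lesssim1+P(\mu)$. To see that $P(\mu)\gtrsim1$, choose $g\in F_c$ with $\|g\|\le1$ and $|Lg|\ge\omega(1,0)/2$. Then $\omega(1,g)\le3\omega(1,0)$, and we apply (6.1) and Lemma 5 to the drifts $0$ and $g$.

For the upper bound, let $\Gamma<\infty$ and $f\in F_c$. By Theorem 1 there is $g\in F_c$ with $\|g-f\|\le1$, affine on the cells of a partition $\mathcal B$ with $\mathcal E(\mathcal B)\lesssim\omega^2(1,f)$. The likelihood ratio of $f$ to $g$ based on $Y_1,Y_2,Y_3$ has second moment at most $\exp(3)$ under $g$. By the Cauchy–Schwarz inequality and Proposition 2,
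$$E_f(\hat T_*-Lg)^2\lesssim\{E_g(\hat T_*-Lg)^4\}^{1/2}\lesssim\Gamma\omega^2(1,f).$$
Finally, $|Lg-Lf|\le\omega(1,f)$, and $\omega^2(1,f)\asymp R_3(f)$ by Lemma 5. ∎

### 6.5. Proof of Theorem 3

*Lower bound.* Let $x_1,\dots,x_m$ be atoms with masses $a_i$. Put $\ell_i=\eta a_i^2$ and $h=m^{-1/5}/10$. For each fixed $t>0$, dominated convergence gives
$$t\eta\int_{t\ell_i}^\infty\Big(\frac{\mu(B(x_i,s))}{s}\Big)^2ds\to1\qquad\text{as }\eta\downarrow0.$$

Take $\eta$ sufficiently small. By Lemma 6(i) there are disjoint intervals $I_i\subset\Omega$ around the $x_i$, whose endpoints lie at distance between $\ell_i$ and $2\ell_i$ from $x_i$ and satisfy $U_\Omega\lesssim1/\eta$. Let $\mathcal A$ consist of these intervals and the gaps between them. Since $U_I\le U_\Omega$,
$$\mathcal E(\mathcal A)\lesssim\mathcal E(\Omega)+m/\eta\lesssim m/\eta .$$

Lemma 6(ii), with $x=x'=x_i$ and $r=h\ell_i$, gives trapezoids $\tau_i$ supported in $I_i^\circ$, with $U_\Omega\lesssim1/(h\eta)$ at their kinks. Put
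$$u=c\sum_i(mh\ell_i)^{-1/2}\tau_i .$$
Then $\|u\|^2\le8c^2$ and $|I_i|^{3/2}|u''|(I_i^\circ)\lesssim c\,m^{-1/2}h^{-3/2}\lesssim ch$. So $(\mathcal A,u)$ is admissible for a small absolute $c$, and $\mathcal E(\mathcal A,u)\lesssim m/\eta$. On the other hand, $Lu\ge c\{m/(h\eta)\}^{1/2}$. Hence $\Gamma(\mu)\gtrsim1/h\asymp m^{1/5}$.

*Upper bound.* Suppose that $\mu$ consists of $m$ atoms. Let $(\mathcal A,u)$ be admissible with $\sigma^2=\mathcal E(\mathcal A,u)<\infty$, and put $N=m^{1/5}$. Bisect each $I\in\mathcal A$ repeatedly into disjoint half-open intervals. Stop at $J$ if $\mu(J)=0$, or if both
$$|J|\le|I|/N\qquad\text{and}\qquad e(J)\ge N\sigma^2/m. \tag{6.10}$$
This terminates, since $e(J)\to\infty$ along intervals shrinking to an atom. Let $\mathcal Q$ be the final intervals of positive mass. There are at most $m$ of them.

Each $J\in\mathcal Q$ equals $I$ or has a parent violating (6.10). So either $|J|>|I|/(2N)$ or $e(J)\le2N\sigma^2/m$. It follows that
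$$V(\mathcal Q)\le2NV(\mathcal A)+2N\sigma^2\lesssim N\sigma^2 .$$
For $y\in J$, (6.10) and (2.3) give
$$\mu(J)|J|=e(J)^{1/2}|J|^{3/2}\le\frac{m^{1/2}}{N^2\sigma}\,|I|^{3/2}U_I(y).$$
Substituting in (2.8), we obtain
$$|Lu|\lesssim(N^{1/2}+m^{1/2}N^{-2})\,\sigma=2m^{1/10}\sigma .$$
Thus $\Gamma(\mu)\lesssim m^{1/5}$. Both claims now follow from Theorem 2. ∎

### 6.6. Proof of Theorem 4

In this proof constants may depend on $\mu$. Let $1/\ell$ be a large integer, and put
$$\kappa=\max(3+\alpha,5-3\alpha),\qquad h=\ell^{\alpha/\kappa},\qquad r=h\ell .$$

For each interior grid point $t_i=-1/2+i\ell$, apply Lemma 6(i) to the interval $\Omega\cap B(t_i,2\ell)$. It gives a knot in $[t_i,t_i+\ell/2]$ at which the potential of that interval is $O(\mu(B(t_i,2\ell))^2/\ell)$. Both cells adjacent to this knot lie in $B(t_i,2\ell)$, and the two extreme cells have no mass. The resulting partition $\mathcal A$ therefore satisfies $\mathcal E(\mathcal A)\lesssim\ell^{\alpha-1}$. Its cells have length of order $\ell$, and $O(\ell^{-\alpha})$ of them meet the support of $\mu$.

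Take a maximal $10r$-separated subset of the support. By regularity of $\mu$, its size is of order $r^{-\alpha}$, and each cell contains $O(h^{-\alpha})$ of its points. Discard the $O(\ell^{-\alpha})$ points within $5r$ of a knot. For small $\ell$, the number remaining is still of order $r^{-\alpha}$.

Around each remaining point $x$, lying in the cell $I$, take the trapezoid $\tau_x$ of Lemma 6(ii). At its kinks
$$U_I\lesssim\int_r^\infty\frac{\min(s,\ell)^{2\alpha}}{s^2}\,ds=\ell^{2\alpha-1}q,\qquad q=1+\int_h^1s^{2\alpha-2}ds .$$
Put $u=c\,r^{(\alpha-1)/2}\sum_x\tau_x$. Then $\|u\|\lesssim c$, $Lu\gtrsim c\,r^{(\alpha-1)/2}$, and
$$|I|^{3/2}|u''|(I^\circ)\lesssim c\,\ell^{\alpha/2}h^{-(3+\alpha)/2}=c\,h^{(1-2\alpha)_+}.$$
For small $c$ the pair is admissible, and
$$\mathcal E(\mathcal A,u)\lesssim\ell^{\alpha-1}\{1+h^{(1-2\alpha)_+}q\}.$$
The factor in braces is bounded if $\alpha\ne1/2$, and is $O(\log(1/\ell))$ if $\alpha=1/2$. Apart from this logarithm,
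$$\frac{(Lu)^2}{\mathcal E(\mathcal A,u)}\gtrsim h^{\alpha-1}=\ell^{-\alpha(1-\alpha)/\kappa}.$$

The constant $M$ in Proposition 1 is $O(\ell^{-\alpha-3/2})$. Choose $\ell$ of order $n^{-1/(3+2\alpha)}$, with a constant large enough that $M\le\sqrt n$. Proposition 1 then gives the theorem. ∎

## References

Bojarski, B. (1988). Remarks on Sobolev imbedding inequalities. In *Complex Analysis, Joensuu 1987*, Lecture Notes in Math. **1351**, 52-68. Springer, Berlin.

Cai, T. T., Chen, R. and Zhu, Y. (2024). Estimation and inference for minimizer and minimum of convex functions: optimality, adaptivity and uncertainty principles. *Ann. Statist.* **52**, 392-411.

Cai, T. T., Guntuboyina, A. and Wei, Y. (2018). Adaptive estimation of planar convex sets. *Ann. Statist.* **46**, 1018-1049.

Cai, T. T. and Low, M. G. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. *Ann. Statist.* **32**, 552-576.

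Cai, T. T. and Low, M. G. (2005). On adaptive estimation of linear functionals. *Ann. Statist.* **33**, 2311-2343.

Cai, T. T. and Low, M. G. (2015). A framework for estimation of convex functions. *Statist. Sinica* **25**, 423-456.

Cai, T. T., Low, M. G. and Xia, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints. *Ann. Statist.* **41**, 722-750.

Chatterjee, S., Duchi, J., Lafferty, J. and Zhu, Y. (2016). Local minimax complexity of stochastic convex optimization. *Adv. Neural Inf. Process. Syst.* **29**.

Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

David, G. and Mattila, P. (2000). Removable sets for Lipschitz harmonic functions in the plane. *Rev. Mat. Iberoamericana* **16**, 137-215.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22**, 238-270.

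Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence III. *Ann. Statist.* **19**, 668-701.

Hedberg, L. I. and Wolff, T. H. (1983). Thin sets in nonlinear potential theory. *Ann. Inst. Fourier* **33**, 161-187.

Ibragimov, I. A. and Hasminskii, R. Z. (1984). Nonparametric estimation of the values of a linear functional in Gaussian white noise. *Theory Probab. Appl.* **29**, 18-32.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, New York.

Kakutani, S. (1948). On equivalence of infinite product measures. *Ann. of Math.* **49**, 214-224.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35**, 454-466.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

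Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.
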